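# A one-step proof of ergodicity for multifidelity Bayesian estimation of stochastic gene expression

Claude

*Autonomous unpublished manuscript*

## Abstract

The ADAMH-FSP-Krylov algorithm of Vo, Fox, Baetica and Munsky samples the posterior of gene expression parameters while it learns a proposal covariance and a reduced model. Its ergodicity was established through continuity of iterated kernels, compactness of the space of reduced bases, and a coupling theorem for adaptive Markov chains. We replace these ingredients with one scalar recursion between consecutive iterations, and we invoke no convergence theorem for Markov chains. The setting is the original one: the prior density is supported in a bounded box of log-parameters, the chain starts where the posterior density is positive, and the probability of a basis update tends to zero. The prior need not be continuous or bounded. If it is bounded and the update probability is $O(1/n)$, the recursion also gives a total variation error of $O(1/n)$.

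## Introduction

Bayesian analysis of single-cell data requires many solutions of the chemical master equation, commonly obtained by the finite state projection (FSP).[1] To lower this cost, Vo et al.[2] combined adaptive Metropolis proposals[3] with delayed acceptance,[4] screening each proposal with a Krylov reduced model that is refined during the run. Their main theoretical result (Proposition 0.6 in ref. 2) is that this adaptive delayed acceptance Metropolis-Hastings (ADAMH) sampler is ergodic.

Their proof follows Cui, Fox and O'Sullivan.[5] It takes the ergodicity of each fixed kernel from ref. 4, shows that all iterated kernels depend continuously on the state and the bases, and obtains uniformity by compactness. The coupling theorem of Roberts and Rosenthal[6] completes the argument. Chotard[7] has recently extended this strategy to noncompact spaces. A shorter route to uniformity is minorization, used by Haario et al.[3] for bounded targets and by Sherlock et al.[8] for a delayed acceptance sampler mixed with a fixed exact kernel. That route still needs a theorem comparing the adaptive chain, over a long time window, with a chain whose kernel is frozen.[6,9]

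In this paper, we avoid that comparison. We measure the error with test functions that depend on the tuning parameter as well as the state. This error contracts in a single iteration, up to two explicit remainders. The proof of ergodicity then needs no iterated kernels, no coupling, no ergodicity of the fixed kernels, and no continuity in the bases.

Several ideas are borrowed. The contraction combines Doeblin's minorization argument with a two-norm estimate of Doeblin–Fortet type.[10] It is a one-step form of the Lipschitz estimates for iterated kernels of Andrieu and Moulines[11] (see also Lemma 8 of Laitinen and Vihola[12]). Parameter-dependent test functions appear in the laws of large numbers of Fort et al.[9] Boundedness in probability replaces uniform assumptions in Craiu et al.[13] and Chotard,[7] and rates for adaptive samplers were studied by Andrieu and Atchadé.[14] The covariance estimates are those of ref. 3, and the reversibility of delayed acceptance is known from ref. 4. Our contribution is the closed recursion and its use for this sampler.

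The *Background* and *Materials and Methods* sections describe the model and the algorithm. The *Results* section states the theorem, and the Appendix gives the complete proof.

## Background

### The FSP likelihood and the posterior

We use the coordinates $x=\log_{10}\boldsymbol\theta$ in which the sampler proposes. As in ref. 2, the parameters lie between positive finite bounds, so $x$ ranges over a compact box $B\subset\mathbb R^d$. The FSP matrix $\boldsymbol A(x)$ depends continuously on $x$, and

$$\boldsymbol p(t\mid x)=e^{t\boldsymbol A(x)}\boldsymbol p_0,\qquad 0\le t\le t_f,$$

is a nonnegative vector of total mass at most one. Observations $\boldsymbol c_1,\dots,\boldsymbol c_N$ at times $t_1,\dots,t_N$ have likelihood

$$\ell(x)=\prod_{j=1}^N p(t_j,\boldsymbol c_j\mid x)\in[0,1].$$

Let $f_0:\mathbb R^d\to[0,\infty)$ be a prior density that vanishes outside $B$. The acceptance ratios of ref. 2 contain no Jacobian, so $f_0$ is to be read as the density of $x$. Assuming $Z=\int f_0\ell\,dx>0$, the posterior is

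$$\pi(dx)=Z^{-1}f_0(x)\ell(x)\,dx\qquad\text{on}\quad \mathcal X=\{x: f_0(x)\ell(x)>0\}.$$

## Materials and Methods

### The reduced likelihood

Fix a partition $0=\tau_0<\dots<\tau_J=t_f$. A reduced model is a list $\Phi=(\Phi^{(1)},\dots,\Phi^{(J)})$ of matrices with orthonormal columns. Its solution starts at $\boldsymbol p_\Phi(0)=\boldsymbol p_0$ and, for $\tau_{i-1}<t\le\tau_i$, equals

$$\boldsymbol p_\Phi(t)=\Phi^{(i)}\exp\!\Big((t-\tau_{i-1})\,\Phi^{(i)T}\boldsymbol A(x)\Phi^{(i)}\Big)\,\Phi^{(i)T}\boldsymbol p_\Phi(\tau_{i-1}).\tag{1}$$

With a fixed floor $\varepsilon_s\in(0,1]$, the reduced likelihood is

$$s_\Phi(x)=\prod_{j=1}^N\max\{\varepsilon_s,\ p_\Phi(t_j,\boldsymbol c_j\mid x)\}.$$

### The ADAMH-FSP-Krylov sampler

Start from $X_0=x_0\in\mathcal X$, where the acceptance ratios are defined, with a positive definite matrix $C_0$ and a reduced model $\Phi_0$. Iteration $n$ of Algorithm 3 in ref. 2 has the following form.

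1. Put $x=X_n$ and draw $y$ from the density $q_{C_n}(x,\cdot)$ of $N(x,C_n)$.
2. With $u=f_0s_{\Phi_n}$ and $v=\ell/s_{\Phi_n}$, promote $y$ with probability $\alpha$ and then accept it with probability $\beta$, where
$$\alpha=\min\{1,u(y)/u(x)\},\qquad \beta=\min\{1,v(y)/v(x)\}.$$
Set $X_{n+1}=y$ on acceptance, and $X_{n+1}=x$ otherwise.
3. Keep $\Phi_{n+1}=\Phi_n$ unless a coin of success probability $a(n)$ permits an update.
4. Set $C_{n+1}=\operatorname{Cov}(X_0,\dots,X_{n+1})+\kappa I$, for a fixed $\kappa>0$.

Proposals outside $\mathcal X$ are always rejected. In step 3, Vo et al. add Krylov vectors when an error indicator is large. We allow any measurable update rule that keeps the columns orthonormal.

## Results

Write $\mu_n$ for the law of $X_n$, and $\|\mu-\pi\|_{TV}=\sup_E|\mu(E)-\pi(E)|$.

**Theorem 1.** *In the setting above, suppose that $a(n)\to0$. Then the ADAMH-FSP-Krylov algorithm is ergodic: for every $x_0\in\mathcal X$, every positive definite $C_0$ and every $\Phi_0$,*

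$$\|\mu_n-\pi\|_{TV}\to0 .$$

*If $f_0$ is bounded and $a(n)=O(1/n)$, then $\|\mu_n-\pi\|_{TV}=O(1/n)$.*

The first assertion is Proposition 0.6 of ref. 2. The second applies to the log-uniform priors and the schedule $a(n)=2^{-n/I_0}$ used there.

## Discussion and concluding remarks

The proof uses only two facts about the reduced models: their likelihoods lie between two positive constants, and they change rarely. Their accuracy and their dimension play no role.

The argument also reaches cases where minorization followed by the uniform criterion of ref. 6 cannot work. By eq. (4) below, the probability of leaving $x$ is at most a constant divided by $f_0(x)\ell(x)$. If the posterior density is unbounded, no fixed kernel is therefore uniformly ergodic, yet Theorem 1 still gives convergence.

Our constants involve $\varepsilon_s^N$ and are far too pessimistic for choosing a run length. Useful constants would have to reflect the accuracy of the reduced model where the posterior is concentrated.

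## Appendix: Mathematical proofs

### Preliminaries on adaptive chains

An adaptive chain is a process $(X_n,\Gamma_n)$, adapted to a filtration $\mathcal G_n$, such that $X_{n+1}$ has conditional law $K_{\Gamma_n}(X_n,\cdot)$ given $\mathcal G_n$. All functions are assumed jointly measurable, and $\|\cdot\|$ is the supremum norm.

Given a function $D(\gamma,\gamma')\ge0$, put $\Delta_n=\mathbb E\,D(\Gamma_n,\Gamma_{n+1})$. Call a family $h=(h_\gamma)$ of functions of the state *$L$-Lipschitz* if $\|h_\gamma-h_{\gamma'}\|\le L\,D(\gamma,\gamma')$ for all $\gamma,\gamma'$. For a bounded family of this kind, replacing $\Gamma_{n+1}$ by $\Gamma_n$ and conditioning on $\mathcal G_n$ gives

$$\mathbb E\,h_{\Gamma_{n+1}}(X_{n+1})\le \mathbb E\,(K_{\Gamma_n}h_{\Gamma_n})(X_n)+L\Delta_n.\tag{2}$$

### Convergence by a one-step recursion

**Proposition 2.** *Consider an adaptive chain with kernels*

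$$K_\gamma\psi(x)=\psi(x)+\int\big(\psi(y)-\psi(x)\big)\,k_\gamma(x,y)\,\pi(dy).$$

*Let $0<\eta<1$, and assume that for all $x,y,\gamma,\gamma'$:*

*(i) $k_\gamma(x,y)=k_\gamma(y,x)\ge0$;*

*(ii) $\int k_\gamma(x,\cdot)\,d\pi\le1-\eta$;*

*(iii) $\int|k_\gamma(x,\cdot)-k_{\gamma'}(x,\cdot)|\,d\pi\le D(\gamma,\gamma')$.*

*Put $b_n=\mathbb E\,\pi\{y:k_{\Gamma_n}(X_n,y)<\eta\}$. Then there are numbers $e_n$ with $\|\mu_n-\pi\|_{TV}\le e_n\le1$ and*

$$e_{n+1}\le\Big(1-\frac\eta2\Big)e_n+\frac4\eta\,\Delta_n+2\eta\,b_n.\tag{3}$$

*Proof.* Let $\mathcal H$ be the set of $(4/\eta)$-Lipschitz families with $\|h_\gamma\|\le1$ and $\pi(h_\gamma)=0$ for every $\gamma$. Define

$$e_n=\sup_{h\in\mathcal H}\mathbb E\,h_{\Gamma_n}(X_n).$$

The families $h_\gamma=\mathbf 1_E-\pi(E)$ belong to $\mathcal H$, so $\|\mu_n-\pi\|_{TV}\le e_n\le1$.

Define $\widetilde K_\gamma$ like $K_\gamma$, with $\max\{k_\gamma,\eta\}$ in place of $k_\gamma$. It is a Markov kernel by (ii), it preserves $\pi$ by (i), and its density still satisfies (iii). Since $\widetilde K_\gamma(x,\cdot)-\eta\pi$ is a nonnegative measure of mass $1-\eta$,

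$$\|\widetilde K_\gamma\psi\|\le(1-\eta)\|\psi\|\qquad\text{whenever }\pi(\psi)=0.$$

For $h\in\mathcal H$, set $h'_\gamma=\widetilde K_\gamma h_\gamma$. Then $\pi(h'_\gamma)=0$, $\|h'_\gamma\|\le1-\eta$, and

$$\begin{aligned}\|h'_\gamma-h'_{\gamma'}\|&\le\|\widetilde K_\gamma(h_\gamma-h_{\gamma'})\|+\|(\widetilde K_\gamma-\widetilde K_{\gamma'})h_{\gamma'}\|\\&\le\Big((1-\eta)\frac4\eta+2\Big)D(\gamma,\gamma')=\Big(1-\frac\eta2\Big)\frac4\eta\,D(\gamma,\gamma').\end{aligned}$$

Thus $h'\in(1-\eta/2)\mathcal H$.

Finally, $0\le\max\{k_\gamma,\eta\}-k_\gamma\le\eta\,\mathbf 1\{k_\gamma<\eta\}$ and $|h_\gamma(y)-h_\gamma(x)|\le2$. Hence

$$\mathbb E\,(K_{\Gamma_n}h_{\Gamma_n})(X_n)\le\mathbb E\,h'_{\Gamma_n}(X_n)+2\eta b_n\le(1-\eta/2)e_n+2\eta b_n.$$

Insert this in (2) and take the supremum over $h$. □

### Bounds on the reduced likelihood

**Proposition 3.** *There are constants $0<s_-\le s_+<\infty$ such that $s_-\le s_\Phi(x)\le s_+$ for all $\Phi$ and all $x\in B$.*

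*Proof.* Let $\Lambda=\max_B\|\boldsymbol A(x)\|_2$. Each $\Phi^{(i)}$ has spectral norm one and $\|\boldsymbol p_0\|_2\le1$, so (1) gives $\|\boldsymbol p_\Phi(t)\|_2\le e^{\Lambda t_f}$. Take $s_-=\varepsilon_s^N$ and $s_+=e^{N\Lambda t_f}$. □

If some species are unobserved, each observation involves a finite sum of entries of $\boldsymbol p_\Phi$. This changes only $s_+$.

### Ergodicity of the sampler

*Proof of Theorem 1.* We apply Proposition 2 with $\Gamma_n=(C_n,\Phi_n)$.

*The proposal.* The running averages of $X_i$ and $X_iX_i^T$ are bounded and change by $O(1/n)$ at step $n$. Hence $\|C_{n+1}-C_n\|_2=O(1/n)$ with a deterministic constant, and every $C_n$ lies in a fixed compact convex set $\{C: c_1I\preceq C\preceq c_2I\}$ with $c_1>0$. For $C$ in this set and $x,y\in B$, smoothness and positivity of the Gaussian density give constants such that

$$0<q_-\le q_C(x,y)\le q_+,\qquad \int_Bq_C(x,y)\,dy\le1-\eta_0<1.$$

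They also show that $q_C(x,y)$ is Lipschitz in $C$, uniformly in $x,y\in B$.

*The kernel.* Use $\min\{1,b/a\}=b/\max\{a,b\}$ and $uv=f_0\ell$. On $\mathcal X$, accepted moves are described by $q_C\,\alpha\beta\,dy=k_\gamma(x,y)\,\pi(dy)$, where

$$k_\gamma(x,y)=\frac{Z\,q_C(x,y)}{\max\{u(x),u(y)\}\,\max\{v(x),v(y)\}}\ \ge\ \frac{c}{W(x)W(y)}.\tag{4}$$

Here $W=1+f_0$ and $c=Zq_-s_-/s_+$. The inequality follows from $u\le s_+W$, $v\le1/s_-$ and $W\ge1$.

Formula (4) gives (i). Since $\alpha\beta\le1$, condition (ii) holds for every $\eta\le\eta_0$. Since $\alpha\beta$ does not depend on $C$, condition (iii) holds with

$$D(\gamma,\gamma')=M\|C-C'\|_2+2\cdot\mathbf 1\{\Phi\ne\Phi'\}$$

for a constant $M$. Therefore $\Delta_n\le O(1/n)+2a(n)\to0$.

*Bounded priors.* If $f_0$ is bounded, take $\eta=\min\{\eta_0,\ c/\|W\|^2\}$. Then $b_n=0$ by (4), and (3) gives $e_n\to0$. If also $a(n)=O(1/n)$, iterating (3) and using $n/j\le1+n-j$ gives

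$$e_n\le(1-\eta/2)^n+O(1)\sum_{j=1}^n\frac{(1-\eta/2)^{n-j}}{j}=O(1/n).$$

*General priors.* By (4), the chain leaves $x$ with probability at least $c'/W(x)$, where $c'=c\,\pi(1/W)>0$. Accepted moves have Lebesgue density at most $q_+$. Thus, as measures on $\mathcal X$,

$$\mu_{n+1}(dx)\le q_+\,dx+\Big(1-\frac{c'}{W(x)}\Big)\mu_n(dx).$$

The right side is monotone in $\mu_n$ and leaves the measure $(q_+/c')W(x)\,dx$ fixed. By induction, that measure dominates every $\mu_n$ on $\mathcal X\setminus\{x_0\}$. Hence

$$\mu_n\le\nu:=\delta_{x_0}+(q_+/c')\,W(x)\,dx\qquad\text{for all }n,$$

and $\nu$ is finite because $\mathcal X$ is bounded and $f_0$ is integrable. Taking upper limits in (3), and then using (4), we obtain

$$\limsup_n\|\mu_n-\pi\|_{TV}\le4\limsup_nb_n\le4\,(\nu\otimes\pi)\big\{(x,y):W(x)W(y)>c/\eta\big\}.$$

The right side tends to zero as $\eta\downarrow0$, because $W$ is finite and $\nu\otimes\pi$ is a finite measure. □

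### Supplement: the auxiliary criterion on compact spaces

Theorem 1 does not use this subsection. Vo et al. also give an auxiliary criterion that allows state-dependent approximations (their Propositions 0.3 and 0.4). Their proof uses continuity of the density of accepted moves. Because this density involves the target as well as the proposal and the approximation, we state its continuity as an explicit hypothesis. We keep their compactness step and replace the coupling theorem with the recursion. Their finite union of compact tuning spaces can be treated as one compact disjoint union.

**Proposition 4.** *Let the state and tuning spaces be compact metric spaces, and let $\pi=f\lambda$ with $\lambda$ finite and without atoms. Suppose that*

$$K_\gamma(x,dy)=g_\gamma(x,y)\,\lambda(dy)+r_\gamma(x)\,\delta_x(dy),$$

*where $g$ is bounded and, for each $y$, continuous in $(x,\gamma)$. Suppose that each $K_\gamma$ preserves $\pi$ and is ergodic from every state. Put $D(\gamma,\gamma')=2\sup_x\|K_\gamma(x,\cdot)-K_{\gamma'}(x,\cdot)\|_{TV}$. If $D(\Gamma_n,\Gamma_{n+1})\to0$ in probability, the adaptive chain is ergodic. This condition holds whenever $\operatorname{dist}(\Gamma_n,\Gamma_{n+1})\to0$ in probability.*

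*Proof.* By bounded convergence, $r$ and $\int|g_\gamma-g_{\gamma'}|(x,\cdot)\,d\lambda$ are continuous. Compactness then makes $D$ uniformly continuous, which proves the last assertion.

Suppressing $\gamma$, we have $K^m(x,dy)=g_m(x,y)\lambda(dy)+r(x)^m\delta_x(dy)$, with $g_1=g$ and

$$g_{m+1}(x,y)=\int g(x,z)g_m(z,y)\,\lambda(dz)+g(x,y)r(y)^m+r(x)g_m(x,y).$$

By induction, $g_m$ is bounded and continuous in $(x,\gamma)$. The functions $\|K_\gamma^m(x,\cdot)-\pi\|_{TV}=\int(f-g_m)^+d\lambda$ are therefore continuous, and they decrease to zero. By Dini's theorem they are at most $1/4$ everywhere for some $m$. For this $m$, $\|K_\gamma^m\psi\|\le\|\psi\|/2$ whenever $\pi(\psi)=0$.

Define $\mathcal H$ and $e_n$ as before, with Lipschitz constant $4m$. Telescoping gives $\|(K_\gamma^j-K_{\gamma'}^j)\psi\|\le jD(\gamma,\gamma')\|\psi\|$. For $h\in\mathcal H$, the family $K_\gamma^jh_\gamma$ is thus $5m$-Lipschitz for $j\le m$. For $j=m$ it is $(2m+m)$-Lipschitz and bounded by $1/2$, so it lies in $\frac34\mathcal H$. Applying (2) $m$ times yields

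$$e_{n+m}\le\tfrac34e_n+5m(\Delta_n+\dots+\Delta_{n+m-1}).$$

Since $D\le2$, we have $\Delta_n\to0$, and hence $e_n\to0$. □

## References

(1) Munsky, B.; Khammash, M. *J. Chem. Phys.* **2006**, *124*, 044104.

(2) Vo, H. D.; Fox, Z.; Baetica, A.; Munsky, B. Bayesian estimation for stochastic gene expression using multifidelity models. *bioRxiv* **2018**, doi:10.1101/468090.

(3) Haario, H.; Saksman, E.; Tamminen, J. *Bernoulli* **2001**, *7*, 223–242.

(4) Christen, J. A.; Fox, C. *J. Comput. Graph. Stat.* **2005**, *14*, 795–810.

(5) Cui, T.; Fox, C.; O'Sullivan, M. J. *Adaptive Error Modelling in MCMC Sampling for Large Scale Inverse Problems*, technical report; see also arXiv:1809.03176, **2018**.

(6) Roberts, G. O.; Rosenthal, J. S. *J. Appl. Probab.* **2007**, *44*, 458–475.

(7) Chotard, A. arXiv:2602.06568, **2026**.

(8) Sherlock, C.; Golightly, A.; Henderson, D. A. *J. Comput. Graph. Stat.* **2017**, *26*, 434–444; arXiv:1509.00172.

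(9) Fort, G.; Moulines, E.; Priouret, P. *Ann. Statist.* **2011**, *39*, 3262–3289.

(10) Doeblin, W.; Fortet, R. *Bull. Soc. Math. France* **1937**, *65*, 132–148.

(11) Andrieu, C.; Moulines, É. *Ann. Appl. Probab.* **2006**, *16*, 1462–1505.

(12) Laitinen, P.; Vihola, M. arXiv:2408.14903, **2024**.

(13) Craiu, R. V.; Gray, L.; Łatuszyński, K.; Madras, N.; Roberts, G. O.; Rosenthal, J. S. *Ann. Appl. Probab.* **2015**, *25*, 3592–3623.

(14) Andrieu, C.; Atchadé, Y. F. *Electron. Commun. Probab.* **2007**, *12*, 336–349.
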